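# The memory cost of nearly zero variance estimators for rare event probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance Sampling schemes which approach zero variance for $P(u(X_1)+\dots+u(X_n)>na)$ steer each draw by the running sum of the previous ones. This paper determines how much of the past has to be remembered. For i.i.d. light-tailed summands with a density, the least relative variance of a scheme whose memory takes $K$ values is of exact order $(a-Eu(X_1))\min(\sqrt n,n/K)$. This holds uniformly in $K$ and over the large and moderate deviation ranges. For fixed $a$, no use of $\sqrt n$ states improves on i.i.d. tilting by more than a constant factor, and bounded relative error requires order $n$ states. The relative error can vanish if and only if $K/n\to\infty$. The lower bound rests on a sharp anti-concentration inequality for a sum conditioned on the state of an arbitrary automaton which has read its terms. An explicit scheme attains the bound.

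## 1 Introduction and notation

### 1.1 Motivation and context

Let $X_1,\dots,X_n$ be i.i.d. with density $p_X$. Put $U_i:=u(X_i)$ and $U_{1,i}:=U_1+\dots+U_i$. The quantity to be estimated is
$$P_n:=P(\mathcal E_n),\qquad \mathcal E_n:=\{U_{1,n}>na\},$$
where $a=a_n$ exceeds the mean $\bar u$ of $U_1$. The level $a$ may be fixed (large deviations) or tend to $\bar u$ (moderate deviations).

An Importance Sampling (IS) estimator $\widehat P_n$ averages the importance factor $\mathbb 1_{\mathcal E_n}\prod_i p_X(y_i)/g(y_1^n)$ over $L$ independent runs with density $g$. This density must be positive almost everywhere on the set where the numerator is positive. Write $V(g)$ for the variance of one importance factor divided by $P_n^2$.

The classical scheme draws i.i.d. variables from the tilted density at $a$ [13]. For fixed $a$ its relative variance has order $\sqrt n$. Better schemes adapt to the past. Dupuis and Wang [11] introduced state-dependent tilting, and Blanchet, Leder and Glynn [3] proved that such a scheme has bounded relative error. Broniatowski and Caron [7, 8] approximate the zero variance density on the first $k$ coordinates, and report a mean square error of order $\sqrt{n-k}$ on typical runs.

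The densities from which these schemes are built have the recursive form
$$g(y_1^n)=\prod_{i=1}^n g_i(y_i\mid z_{i-1}),\qquad z_i=\varphi_i(z_{i-1},y_i),\tag{1}$$
with $z_0$ fixed. The classical scheme carries nothing from one draw to the next. In Algorithm 5 of [7], as in the zero variance density itself, $z_i$ is the exact running sum. We ask what lies between these two cases: *how small can the variance be when $z_i$ takes only $K$ values?*

Call measurable maps $\varphi_i:\{1,\dots,K\}\times\mathbb R\to\{1,\dots,K\}$ a *memory with $K$ states*. Let $V_n(K)$ be the infimum of $V(g)$ over all densities (1) with such a memory. The maps $\varphi_i$ and the densities $g_i(\cdot\mid z)$ are arbitrary, and may depend on $i,n,a,u$ and $p_X$. Only the information which steers the sampling is restricted. The importance factor is computed exactly.

The standard normal case with $u(x)=x$ suggests two competing guesses.

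1. Round the running sum to $K$ points covering its range $\sqrt n$. The $n$ rounding errors, each of size $\sqrt n/K$, add up to $n/K$. The sampler then aims at a window of width $n/K$, whereas the conditioned sum lies in a window of width $1/a$. This suggests a variance of order $an/K$.
2. A memory need not round anything. Counting alone allows $K$ states to locate the sum within $\sqrt n/K$, which suggests $a\sqrt n/K$. For integer summands and $K\le\sqrt n$ this smaller order is indeed attained (Section 5.3).

We prove that for summands with a density the accumulation of errors cannot be avoided:
$$V_n(K)\asymp(a-\bar u)\min\left(\sqrt n,\frac nK\right).$$

We know of no earlier lower bound on the memory of an IS scheme for this problem. The closest results concern streaming algorithms. Braverman, Garg and Woodruff [5] showed that computing the majority of $n$ fair bits with high constant probability takes $\Omega(\log n)$ bits. See [4, 6] for extensions, and [2, 14] for statistical estimation with a finite memory.

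Bounds of that kind do not suffice here. A bound of $\Omega(\log n)$ bits leaves the exponent of $K$ undetermined. Moreover, a sampler can profit from information, such as the sum modulo a short period, which is useless for estimating the sum or its sign. Theorem 1 bounds the concentration of the whole conditional distribution of the sum, and is sharp up to a constant factor.

### 1.2 Notations and assumptions

#### 1.2.1 Tilted densities and standardized sums

As in [7], $U_1$ has a density $p_U$ whose characteristic function belongs to $L^r$ for some $r\ge1$. Its moment generating function $\phi$ is assumed finite on an open interval containing $[0,\bar t]$, where $\bar t>0$. Let $m$ and $s^2$ be the first two derivatives of $\log\phi$.

For $t\in[0,\bar t]$ and $a=m(t)$, let $Q$ be the law under which the $X_i$ are i.i.d. with density
$$\pi^a(x):=e^{tu(x)}p_X(x)/\phi(t).$$
From now on $E$ without subscript is expectation under $Q$, and $\mathcal F_i:=\sigma(X_1,\dots,X_i)$. Put
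$$\xi_i:=(U_i-a)/s(t),\qquad S_i:=\xi_1+\dots+\xi_i,$$
and let $q_i$ be the density of $S_i$ under $Q$.

The positive constants $c,C$, and those implied by $\asymp$, depend only on $p_U$ and $\bar t$. Each moment of $\xi_1$ is bounded uniformly in $t$. There are constants $D$ and $n_0$ such that
$$Q\big(|\xi_1|\le D,\ q_1(\xi_1)\le D\big)\ge 19/20,\tag{2}$$
$$q_j\le C/\sqrt j\quad\text{for }j\ge n_0.\tag{3}$$
Also, for every $B>0$ and all $j$ large enough,
$$q_j(x)\ge c_B/\sqrt j\quad\text{for }|x|\le B\sqrt j.\tag{4}$$
The uniformity in $t$ of these standard facts is checked in the Appendix.

#### 1.2.2 The conditional distribution

In statements about IS we assume $n^{-1/2}\le t\le\bar t$ and $n\ge n_1$, for a suitable constant $n_1$. Put
$$\lambda:=ts(t)\asymp a-\bar u,\qquad \psi(x):=e^{-\lambda x}\mathbb 1_{x>0},\qquad h_j(x):=E\psi(x+S_j),\qquad\gamma:=h_n(0).$$
The law $P^*$ of the sample conditioned on $\mathcal E_n$ satisfies $dP^*/dQ=\psi(S_n)/\gamma$. By (3), (4) and $\lambda\sqrt n\ge c$,
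$$h_j\le\frac C{\lambda\sqrt j}\quad(j\ge n_0),\qquad \gamma\asymp\frac1{\lambda\sqrt n}.\tag{5}$$

Let $G$ be the law with density $g$, and put $F:=g(X_1^n)/\prod_i\pi^a(X_i)$. The importance factor divided by $P_n$ is
$$R:=\frac{dP^*}{dG}=\frac{\psi(S_n)}{\gamma F},\qquad\text{and}\qquad 1+V(g)=E_GR^2=E_{P^*}R.\tag{6}$$
Finally, write $\beta:=\min(\sqrt n,n/K)$.

## 2 Sums conditioned on a finite memory

Let a memory with $K$ states read $X_1,X_2,\dots$ under $Q$, so that $Z_i=\varphi_i(Z_{i-1},X_i)$. Denote by $f_{i,z}$ the density of $S_i$ given $Z_i=z$. Its mean concentration is measured by
$$\alpha_i:=Ef_{i,Z_i}(S_i)=E\int f_{i,Z_i}(x)^2\,dx.$$
Since $Q(Z_i=z)f_{i,z}\le q_i$, counting the states gives
$$\alpha_n\le CK/\sqrt n\qquad(n\ge n_0).\tag{7}$$
This bound ignores the fact that the summands are read one at a time. That constraint costs a factor $\sqrt n$.

**Theorem 1.** *For all $t\in[0,\bar t]$, $n\ge n_0$ and $K\ge1$, every memory with $K$ states satisfies*
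$$\alpha_n\le C\left(\frac1{\sqrt n}+\frac Kn\right).$$

The proof is given in the Appendix. It shows that a memory which concentrates the sum must follow a phase $e^{\mathrm i\omega S_j}$, at some frequency depending on its state, with an error of order $n^{-1/2}$ per step. Following that phase takes about $\sqrt n$ states which all carry nearly the same information about the sum.

**Remark 2.** By Jensen's inequality, the conditional differential entropy of $S_n$ given $Z_n$ is at least $-\log\alpha_n$. The entropy of $S_n$ is at most $\frac12\log(2\pi en)$. Hence the mutual information satisfies
$$I(S_n;Z_n)\le\log(1+K/\sqrt n)+C.$$
The counter of Lemma 5 locates $S_n$ within $C\beta$ with probability at least $1/2$. By the Cauchy–Schwarz inequality it has $\alpha_n\ge c/\beta$, so Theorem 1 is sharp.

## 3 How small can the variance be?

**Theorem 3.** *For all $n\ge n_1$, $n^{-1/2}\le t\le\bar t$ and $K\ge1$,*
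$$c\,(a-\bar u)\min\left(\sqrt n,\frac nK\right)\le V_n(K)\le C\,(a-\bar u)\min\left(\sqrt n,\frac nK\right).$$

Equivalently, $V_n(K)\asymp\lambda\beta$. The upper bound is proved in Section 4. The lower bound follows from two estimates, one for large and one for small values of $\lambda\beta$.

**Proposition 4.** *Every scheme with $K$ states satisfies*

*(i) $P^*(R<\varepsilon\lambda\beta)\le C\varepsilon^{1/4}$ for all $\varepsilon>0$;*

*(ii) $V(g)\ge c\min(1,\lambda\beta)$.*

By (6), part (i) gives $1+V(g)\ge c\lambda\beta$. Together with (ii), this gives $V(g)\ge c\lambda\beta$.

**Proof.** Let $k:=\lfloor n/2\rfloor$. Write $F=F_1F_2$, where $F_1$ collects the ratios $g_i(X_i\mid Z_{i-1})/\pi^a(X_i)$ with $i\le k$. Then $EF_1\le1$. The factor $F_2$ is a function of $Z_k$ and $X_{k+1}^n$, and $EF_2\le1$.

By (5),
$$dP^*/dQ=h_{n-k}(S_k)/\gamma\le C\quad\text{on }\mathcal F_k.\tag{8}$$
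For $A\ge1$ put
$$\Omega:=\{f_{k,Z_k}(S_k)\le A/\beta,\ \ F_1\le A,\ \ |S_k|\le A\sqrt n\}.$$
Theorem 1 gives $\alpha_k\le C/\beta$. Markov's inequality and (8) therefore yield $P^*(\Omega^c)\le C/A$.

(i) Under $Q$, given $Z_k$ and $X_{k+1}^n$, the sum $S_k$ has density $f_{k,Z_k}$. Integrating over $S_k$ first,
$$E_{P^*}[\gamma F\mathbb 1_\Omega]=E[\psi(S_n)F_1F_2\mathbb 1_\Omega]\le A\cdot\frac A\beta\Big(\int\psi\Big)EF_2\le\frac{A^2}{\lambda\beta}.$$
Also $P^*(\psi(S_n)<1/A)\le C/A$, by (3) and (5). So outside an event of $P^*$-probability at most $C/A$, we have both $\gamma F\le A^3/(\lambda\beta)$ and $\psi(S_n)\ge1/A$. Then $R\ge\lambda\beta/A^4$. For $\varepsilon\le1$ take $A=\varepsilon^{-1/4}$. For $\varepsilon>1$ the claim is trivial.

(ii) Fix a constant $A$ such that $P^*(\Omega)\ge3/4$, and write $V=V(g)$. Consider the conditional law of $S_n-S_k$ given $\mathcal F_k$. Under $G$ it is a law $\Gamma_z$ depending only on $z=Z_k$. Under $P^*$ it is the law $\Gamma^*_x$ with density
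$$y\mapsto\psi(x+y)q_{n-k}(y)/h_{n-k}(x),\qquad x=S_k.$$
Let $d_H^2(\Gamma,\Gamma'):=\int(\sqrt{d\Gamma}-\sqrt{d\Gamma'})^2$, which is at most the Kullback–Leibler divergence. The chain rule and the data processing inequality for this divergence give
$$E_{P^*}\,d_H^2(\Gamma^*_{S_k},\Gamma_{Z_k})\le E_{P^*}\log R\le\log(1+V)\le V.\tag{9}$$

Let $-A\sqrt n\le x'<x\le A\sqrt n$. The interval $(-x,-x')$ has no mass under $\Gamma^*_{x'}$. By (4) and (5), its mass under $\Gamma^*_x$ is at least $c(1-e^{-\lambda(x-x')})$. Thus
$$d_H^2(\Gamma^*_x,\Gamma^*_{x'})\ge c_0\min(1,\lambda|x-x'|)\tag{10}$$
for a constant $c_0>0$.

We may assume $16V<c_0$, since otherwise (ii) holds. By (10) and the triangle inequality, the set
$$B_z:=\{|x|\le A\sqrt n:\ d_H^2(\Gamma^*_x,\Gamma_z)\le4V\}$$
has diameter at most $16V/(c_0\lambda)$. Using (9) for the first inequality below and (8) for the second,
$$\frac12\le P^*(\Omega,\ S_k\in B_{Z_k})\le C\,Q(\Omega,\ S_k\in B_{Z_k})\le C\,\frac A\beta\cdot\frac{16V}{c_0\lambda}.$$
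Hence $V\ge c\lambda\beta$. ∎

## 4 The finite memory estimator and the algorithms

When $K\le\sqrt n$ the classical scheme suffices. It has $F=1$, so $1+V(g)\le1/\gamma\le C\lambda\sqrt n$. In the rest of this section $K>\sqrt n\ge32$, and $\beta=n/K$.

### 4.1 A graded counter

A single grid would have to be wide enough to cover the tails of the walk, which wastes states. As in floating point arithmetic, we let the mesh grow with the range.

Put $J:=\lfloor\log_2K\rfloor-5$. For $0\le j\le J$, put
$$\delta_j:=4^j\,2^{-J-2}\sqrt n.$$
Let $r_j(x)$ be a point of $\delta_j\mathbb Z$ nearest to $x$, and put $\bar r_j:=Er_j(\xi_1)$.

At time $i$ the state is either an absorbing *overflow* state, or a pair $(j,\hat s)$ with
$$\hat s\in\delta_j\mathbb Z-i\bar r_j,\qquad|\hat s|\le2^j\sqrt n.$$
The number of states is at most $1+\sum_{j\le J}(2^{J+3-j}+1)\le2^{J+5}\le K$. The initial state is $(0,0)$.

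> **Algorithm 1: update of the memory at time $i$.**
> 1. Add $r_j(\xi_i)-\bar r_j$ to $\hat s$.
> 2. While $|\hat s|>2^j\sqrt n$: if $j=J$, enter the overflow state and stop; otherwise increase $j$ by one and move $\hat s$ to a nearest point of $\delta_j\mathbb Z-i\bar r_j$.

Let $\widehat S=\widehat S(Z_n)$ be the final value of $\hat s$, with $\widehat S:=0$ after an overflow. The next lemma is proved in the Appendix.

**Lemma 5.** *There is a random variable $W\ge1$ such that $|\widehat S-S_n|\le\beta W$ and, for every $p\ge1$ and every measurable $\rho\ge0$,*
$$E[W^p\rho(S_n)]\le\frac{C_p}{\sqrt n}\int\rho.$$

### 4.2 The estimator

Put $\kappa_b(x):=(1+x^2/b^2)^{-1}$, and define
$$\chi:=\begin{cases}\kappa_\beta&\text{if }\lambda\beta\ge1,\\ \psi+\rho,\ \text{ with }\rho:=\kappa_\beta+\lambda\beta\,\kappa_{1/\lambda},&\text{if }\lambda\beta<1.\end{cases}$$
The scheme is the Doob transform of the chain $(Z_i)$ by the terminal function $\chi(\widehat S)$.

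> **Algorithm 2: calculation of $\widehat P_n$.**
> 1. Set $H_n(z):=\chi(\widehat S(z))$. Compute once, backwards in $i$, the tables $H_{i-1}(z):=\int H_i(\varphi_i(z,y))\pi^a(y)\,dy$.
> 2. In each of $L$ runs, draw the $i$-th coordinate from $g_i(y\mid z):=\pi^a(y)H_i(\varphi_i(z,y))/H_{i-1}(z)$, and update $z$ by Algorithm 1.
> 3. Return the mean of the $L$ importance factors.

The product (1) telescopes, so $F=\chi(\widehat S)/H_0$ with $H_0:=E\chi(\widehat S)$.

**Proposition 6.** *This scheme satisfies $V(g)\le C\lambda\beta$.*

**Proof.** For $b\ge\beta$, the bound $|\widehat S-S_n|\le bW$ implies
$$(3W^2)^{-1}\le\kappa_b(\widehat S)/\kappa_b(S_n)\le3W^2.\tag{11}$$

Suppose first that $\lambda\beta\ge1$. Lemma 5 and (11) give $H_0\le C\beta/\sqrt n$. Together with (5), they also give
$$1+V(g)=\frac{H_0}{\gamma^2}E\frac{\psi(S_n)^2}{\kappa_\beta(\widehat S)}\le\frac{CH_0}{\gamma^2\sqrt n}\int_0^\infty e^{-2\lambda x}(1+\lambda^2x^2)\,dx\le C\lambda\beta.$$

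Suppose now that $\lambda\beta<1$. Then $\int\rho=2\pi\beta$, and (11) holds with $\rho$ in place of $\kappa_b$. We claim that
$$|\psi(S_n)-\psi(\widehat S)|\le6W^3\rho(S_n).$$
If neither $S_n$ nor $\widehat S$ is positive, the left side vanishes. If exactly one is positive, then $|S_n|\le\beta W$, so that $\rho(S_n)\ge1/(2W^2)$. If both are positive and $x$ is the smaller, the left side is at most $\lambda\beta We^{-\lambda x}\le2\lambda\beta W\kappa_{1/\lambda}(x)$, and (11) applies. This proves the claim.

It follows that $|\psi(S_n)-\chi(\widehat S)|\le9W^3\rho(S_n)$. Hence $H_0\le\gamma+C\beta/\sqrt n\le C\gamma$. Since $\chi\ge\rho$,
$$V(g)\le E_G\Big(R-\frac{H_0}\gamma\Big)^2=\frac{H_0}{\gamma^2}E\frac{(\psi(S_n)-\chi(\widehat S))^2}{\chi(\widehat S)}\le\frac C\gamma E[W^8\rho(S_n)]\le C\lambda\beta.\qquad∎$$

This completes the proof of Theorem 3.

## 5 Compared efficiencies

### 5.1 Classical and adaptive schemes

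For fixed $a$, the first $\frac12\log_2n$ bits of memory improve the classical scheme by at most a constant factor. Beyond that point the optimal variance is inversely proportional to $K$, up to constants.

More generally, suppose that $(a-\bar u)\sqrt n\to\infty$. Bounded relative error is possible exactly when $K/(n(a-\bar u))$ stays bounded away from zero. Vanishing relative error is possible exactly when this ratio tends to infinity. In the latter case the hit rate of Algorithm 2 tends to one, because $R=0$ outside $\mathcal E_n$ and so $G(\mathcal E_n^c)\le V(g)$.

The order $\sqrt{n-k}$, considered in [7] on typical runs, is reached for the true variance with about $n/\sqrt{n-k}$ states. When $a$ is fixed and $k/n\to1$, no scheme of the form (1) reaches it with a number of states of smaller order.

### 5.2 The number of runs

A large variance may be caused by exceptional runs and be harmless in practice. That is not the case here. The following argument is the one used by Chatterjee and Diaconis [9].

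**Proposition 7.** *For every scheme with $K$ states, the estimator based on $L$ runs satisfies*
$$\Pr\big(\widehat P_n\ge P_n/2\big)\le C\big(L/(\lambda\beta)\big)^{1/5}.$$

**Proof.** Since $E_GR=1$, the probability that some run has $R\ge\varepsilon\lambda\beta$ is at most $L/(\varepsilon\lambda\beta)$. The other runs contribute to $\widehat P_n/P_n$ a term with mean $P^*(R<\varepsilon\lambda\beta)\le C\varepsilon^{1/4}$. Apply Markov's inequality to this term and take $\varepsilon=(L/(\lambda\beta))^{4/5}$. ∎

### 5.3 Lattice summands

The density assumption is essential. Let $U_1$ be integer valued with span one, let $a$ be fixed, and let $K\le\sqrt n$. Take $Z_i:=U_{1,i}\bmod K$. In Algorithm 2 use $H_n(z):=e^{-tj(z)}$, where $j(z)\in\{0,\dots,K-1\}$ is the residue of $z-\lfloor na\rfloor-1$.

Then $\psi(S_n)\le H_n(Z_n)$, so $1+V(g)\le EH_n(Z_n)/\gamma$. The lattice local limit theorem gives $\gamma\ge c/\sqrt n$. Fourier inversion modulo $K$ gives
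$$Q(Z_n=z)\le\frac1K\sum_{l\in\mathbb Z}e^{-cnl^2/K^2}\le\frac CK.$$
Hence $V(g)\le C\sqrt n/K$, with $C$ now depending on $a$. Thus $\sqrt n$ states give bounded relative error for lattice summands, while they give only a constant gain for summands with a density.

**Remark 8.** Independent auxiliary randomness, such as stochastic rounding or a random target level, does not lower $V_n(K)$ when the importance factor is computed given that randomness. Indeed, each conditional mean is at most $P_n$. So an unbiased scheme is conditionally unbiased, and Theorem 3 applies conditionally.

The final estimator of [7] instead integrates the target level out of the denominator. Mixtures of this kind, and more generally hidden Markov densities with $K$ hidden states, need not have the form (1) with $K$ states. No lower bound is claimed for them.

## 6 Appendix

We first check (2)–(4). The map $t\mapsto q_1$ is continuous from $[0,\bar t]$ to $L^1$. Compactness gives (2), and also $\sup_t\sup_{|\omega|\ge\varepsilon}|Ee^{\mathrm i\omega\xi_1}|<1$ for each $\varepsilon>0$.

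Take $r$ to be an integer. Then $p_U^{*r}$ is bounded, so for a small $\varepsilon>0$,
$$\int\big(e^{tx}p_U^{*r}(x)\big)^{1+\varepsilon}dx\le C\phi((1+\varepsilon)t)^r\le C.$$
By the Hausdorff–Young inequality, a fixed power of $|Ee^{\mathrm i\omega\xi_1}|$ has an integral bounded uniformly in $t$. With these bounds, the Fourier proof of the local limit theorem [12, XV.5] applies uniformly in $t$. It shows that $\sqrt j\,q_j(x\sqrt j)$ converges to the standard normal density, uniformly in $x$ and $t$. This gives (3) and (4).

### 6.1 Proof of Theorem 1

#### 6.1.1 A lemma on the cost of following a phase

That a chain with few states cannot keep a rotating phase is an old theme; see [1, 10]. The version needed here is proved by applying a discrete form of Tanaka's local time argument to two independent copies.

**Lemma 9.** *There are constants $\theta_0,\varepsilon_0,c>0$ with the following property. Let $0<\omega\le\theta_0$ and $0<\eta\le\varepsilon_0\omega$, and let $T\ge1$ be an integer with $T\omega^2\le1$. Let $\zeta_0=1,\zeta_1,\dots,\zeta_T$ be adapted complex random variables such that $N_j:=e^{-\mathrm i\omega S_j}\zeta_j$ is a martingale with*
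$$E|N_T-1|^2\le T\eta^2.$$
*If finite sets $\Lambda_j\subset\mathbb C$ satisfy $Q(\zeta_j\in\Lambda_j)\ge1/2$ for $1\le j\le T$, then*
$$\sum_{j=1}^T\#\Lambda_j\ge c\,\omega T^{3/2}/\eta.$$

**Proof.** Put $d_j:=e^{\mathrm i\omega S_{j-1}}(N_j-N_{j-1})$ and $\sigma_j^2:=E[|d_j|^2\mid\mathcal F_{j-1}]$. Then
$$\zeta_j=e^{\mathrm i\omega\xi_j}(\zeta_{j-1}+d_j),\qquad E[d_j\mid\mathcal F_{j-1}]=0,\qquad\sum_jE\sigma_j^2\le T\eta^2.\tag{12}$$
The drift $b_j:=E[\zeta_j\mid\mathcal F_{j-1}]-\zeta_{j-1}$ equals
$$(Ee^{\mathrm i\omega\xi_1}-1)\zeta_{j-1}+E[(e^{\mathrm i\omega\xi_j}-1)d_j\mid\mathcal F_{j-1}].$$
So $|b_j|\le\omega^2|\zeta_{j-1}|/2+\omega\sigma_j$. Take $\varepsilon_0\le1/20$. Then $E|\zeta_j|=E|N_j|\le2$, and
$$\sum_jE|b_j|\le2T\omega^2\le2\omega\sqrt T,\qquad E|\zeta_T-1|\le(\eta+\omega)\sqrt T\le2\omega\sqrt T.\tag{13}$$

Let $\mathcal R_j:=\{1/2\le|\zeta_{j-1}|\le2,\ \sigma_j\le5\eta\}$, an event in $\mathcal F_{j-1}$. By Chebyshev's inequality,
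$$\sum_jQ(\mathcal R_j^c)\le4T^2\eta^2+T/25\le T/20.$$

For every $y\in\mathbb C$,
$$E|e^{\mathrm i\omega\xi_1}-y|\ge\tfrac12E|e^{\mathrm i\omega(\xi_1-\xi_2)}-1|\ge\tfrac12\big(\omega E|\xi_1-\xi_2|-\omega^2\big).$$
Since $E|\xi_1-\xi_2|\ge E|\xi_1|\ge(E\xi_1^4)^{-1/2}$, this is at least $6c_1\omega$ for a constant $c_1>0$, provided $\theta_0$ is small. Take also $\theta_0\le1/D$ and $\varepsilon_0\le c_1/5$. By (12), on $\mathcal R_j$ and for every $y$,
$$E[|\zeta_j-y|\mid\mathcal F_{j-1}]\ge3c_1\omega-5\eta\ge2c_1\omega.\tag{14}$$

Introduce an independent copy of the whole process, marked by primes. Put $\Delta_j:=|\zeta_j-\zeta'_j|$ and
$$\ell_j:=E[\Delta_j\mid\mathcal F_{j-1},\mathcal F'_{j-1}]-\Delta_{j-1}+|b_j|+|b'_j|.$$
By Jensen's inequality, $\ell_j\ge0$. By (14), applied conditionally on the second copy, $\ell_j\ge c_1\omega$ on $\mathcal R_j\cap\{\Delta_{j-1}\le c_1\omega\}$. By (13), $\sum_jE\ell_j\le8\omega\sqrt T$.

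Partition $\mathbb C$ into squares $\square$ of diameter $c_1\omega$, and put $p_j(\square):=Q(\mathcal R_j,\ \zeta_{j-1}\in\square)$. The three facts about $\ell_j$ give
$$\sum_j\sum_\square p_j(\square)^2\le\sum_jQ(\mathcal R_j,\ \Delta_{j-1}\le c_1\omega)\le8\sqrt T/c_1.$$
Call $\square$ *light at time $j$* if $p_j(\square)\le160/(c_1\sqrt T)$. The sum of $p_j(\square)$ over all other pairs $(j,\square)$ is at most $T/20$.

Let $\mathcal G_j$ be the event on which all of the following hold:

- $\mathcal R_j$ occurs, and $\zeta_{j-1}$ lies in a square which is light at time $j$;
- $|d_j|\le5\eta$;
- $|\xi_j|\le D$ and $q_1(\xi_j)\le D$.

The bounds above, with (2) and (12), give $\sum_jQ(\mathcal G_j^c)\le T/4$.

Fix $y\in\mathbb C$. On $\mathcal G_j\cap\{\zeta_j=y\}$ we have $|y-e^{\mathrm i\omega\xi_j}\zeta_{j-1}|\le5\eta$. This has two consequences. First, $|\zeta_{j-1}-y|\le C\omega$, so $\zeta_{j-1}$ lies in one of a bounded number of light squares. Together with $\mathcal R_j$, this has probability at most $C/\sqrt T$. Second, given $\mathcal F_{j-1}$, the variable $\xi_j$ must lie in
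$$\{|x|\le D:\ q_1(x)\le D,\ |e^{\mathrm i\omega x}-y/\zeta_{j-1}|\le10\eta\}.$$
This set has diameter at most $C\eta/\omega$ because $D\omega\le1$. Therefore
$$Q(\mathcal G_j,\ \zeta_j=y)\le\frac{C\eta}{\omega\sqrt T}.$$
Summing over $y\in\Lambda_j$ and over $j$ gives $T/4\le C\eta(\omega\sqrt T)^{-1}\sum_j\#\Lambda_j$. ∎

#### 6.1.2 Counting the states

Norms and inner products are those of $L^2(\mathbb R)$. Put $\tau_xf:=f(\cdot-x)$ and $\hat f(\omega):=\int e^{\mathrm i\omega y}f(y)\,dy$. For real $f$ we have $\|f\|^2=\pi^{-1}\int_0^\infty|\hat f|^2$.

A *node* is a pair $\nu=(i,z)$ with $1\le i\le n$ and $\mu_\nu:=Q(Z_i=z)>0$. There are at most $nK$ nodes. Set
$$\theta:=\min(\theta_0,1/600),\qquad\eta^2:=\frac{1000}{\theta^2n},\qquad T_1:=\Big\lfloor\frac{\theta^2n}{900}\Big\rfloor.$$
Choose a constant $C_0$ so large that
$$\frac{C_0}{900\sqrt n}\ge\max\Big(\frac{30}{\sqrt n},\frac\eta{\varepsilon_0}\Big).\tag{15}$$

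*Step 1. Reduction.* Given $Z_i$, the sum $S_i$ is independent of $(\xi_{i+1},Z_{i+1})$. Hence
$$f_{i+1,Z_{i+1}}=E[\tau_{\xi_{i+1}}f_{i,Z_i}\mid Z_{i+1}],$$
and $\alpha_i$ is nonincreasing by Jensen's inequality.

We prove $\alpha_n\le C_*(n^{-1/2}+K/n)$ by induction on $n$. If $C_*$ is large, (7) covers any fixed initial range of $n$. So assume $n\ge\max(20,2n_0)$ and $T_1\ge1$, and write $\alpha:=\alpha_n$.

If $\alpha_{\lceil n/2\rceil}\ge2\alpha$, the claim follows from the induction hypothesis. It also holds if $\alpha\le C_0/\sqrt n$, provided $C_*\ge C_0$. It remains to prove $\alpha\le CK/n$, with $C$ independent of $C_*$, when
$$\alpha>C_0/\sqrt n\qquad\text{and}\qquad\alpha_i\le2\alpha\ \text{ for }n/2\le i\le n.\tag{16}$$

Let $\mathcal I$ be the set of integers in $[n/2,3n/4]$, so that $\#\mathcal I\ge n/5$. For $i\in\mathcal I$ and any probability density $v$, (3) gives
$$\sum_z\mu_{i,z}\langle v,f_{i,z}\rangle=\langle v,q_i\rangle\le C/\sqrt n.\tag{17}$$

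*Step 2. A martingale of densities.* To each node attach the probability density
$$v_{i,z}:=E[\tau_{S_i-S_n}f_{n,Z_n}\mid Z_i=z].$$
By the Markov property,
$$M_i:=\tau_{-S_i}v_{i,Z_i}=E[\tau_{-S_n}f_{n,Z_n}\mid\mathcal F_i].$$
So $(M_i)$ is an $L^2(\mathbb R)$-valued martingale with $E\|M_i\|^2\le E\|M_n\|^2=\alpha$. For each $\omega$, the process $\widehat M_i(\omega)=e^{-\mathrm i\omega S_i}\hat v_{i,Z_i}(\omega)$ is a complex martingale.

Put $w_\nu:=\langle v_\nu,f_\nu\rangle$. For each $i$,
$$\sum_z\mu_{i,z}w_{i,z}=Ev_{i,Z_i}(S_i)=Ef_{n,Z_n}(S_n)=\alpha.\tag{18}$$

*Step 3. Good nodes.* For $\omega\ge30/\sqrt n$, put $T(\omega):=\max(1,\lfloor\theta^2/\omega^2\rfloor)$. Then $T(\omega)\le T_1\le n/4$. For $\nu=(i,z)$ with $i\in\mathcal I$, let $E_\nu$ be expectation given $Z_i=z$, and define
$$e_\nu(\omega):=\frac n{T(\omega)}E_\nu\big|\widehat M_{i+T(\omega)}(\omega)-\widehat M_i(\omega)\big|^2,$$
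$$e_\nu:=\frac1\pi\int_{30/\sqrt n}^\infty e_\nu(\omega)\,d\omega,\qquad e'_\nu:=\frac n{T_1}E_\nu\|M_{i+T_1}-M_i\|^2.$$
Martingale increments are orthogonal, and each belongs to at most $T$ windows of length $T$. Hence $\sum_\nu\mu_\nu e_\nu(\omega)\le nE|\widehat M_n(\omega)|^2$, which integrates to $\sum_\nu\mu_\nu e_\nu\le n\alpha$. In the same way, $\sum_\nu\mu_\nu e'_\nu\le n\alpha$.

Call a node with time in $\mathcal I$ *good* if
$$\alpha+\|v_\nu\|^2+\|f_\nu\|^2+e_\nu+e'_\nu\le30\,w_\nu.$$
By (16), the sum of the left sides with weights $\mu_\nu$ is at most $4\alpha\,\#\mathcal I+2n\alpha\le14\alpha\,\#\mathcal I$. Comparing with (18),
$$\sum_{\nu\text{ good}}\mu_\nu w_\nu\ge\Big(1-\frac{14}{30}\Big)\alpha\,\#\mathcal I\ge\frac{n\alpha}{10}.\tag{19}$$
It therefore suffices to bound the left side of (19) by $CK$.

Let $\nu$ be good. Then $\|v_\nu\|\,\|f_\nu\|\le15w_\nu$. So for any real $v'\in L^2(\mathbb R)$,
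$$\|v'-v_\nu\|\le\|v_\nu\|/30\quad\Longrightarrow\quad w_\nu\le2\langle v',f_\nu\rangle.\tag{20}$$
Also $w_\nu^2\le\|v_\nu\|^2\|f_\nu\|^2\le30w_\nu\|v_\nu\|^2$. Hence each of $\alpha$, $e_\nu$ and $e'_\nu$ is at most $900\|v_\nu\|^2$. In particular,
$$E_\nu\|M_{i+j}-M_i\|^2\le\theta^2\|v_\nu\|^2\qquad(1\le j\le T_1).\tag{21}$$

*Step 4. The frequency of a good node.* Choose $\omega^*$ such that $\pi^{-1}\int_{\omega^*}^\infty|\hat v_\nu|^2=\theta^2\|v_\nu\|^2$. Since $|\hat v_\nu|\le1$,
$$\omega^*\ge\pi(1-\theta^2)\|v_\nu\|^2\ge\alpha/900.$$
By (15) and (16), $\omega^*$ exceeds both $30/\sqrt n$ and $\eta/\varepsilon_0$.

There exists $\omega=\omega_\nu\ge\omega^*$ such that
$$\hat v_\nu(\omega)\ne0\qquad\text{and}\qquad e_\nu(\omega)\le n\eta^2|\hat v_\nu(\omega)|^2,\tag{22}$$
because otherwise integration over $[\omega^*,\infty)$ would give $e_\nu\ge1000\|v_\nu\|^2$. Splitting Plancherel's integral at $\omega^*$ also gives
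$$\|\tau_xv_\nu-v_\nu\|^2\le(\omega_\nu^2x^2+4\theta^2)\|v_\nu\|^2\qquad(x\in\mathbb R).\tag{23}$$
Call a good node *slow* if $\omega_\nu\le\theta$, and *fast* otherwise.

*Step 5. Slow nodes.* Let $\nu=(i,z)$ be slow, and put $T_\nu:=T(\omega_\nu)$. Then $\theta^2/2\le T_\nu\omega_\nu^2\le\theta^2$. Define the set of nodes
$$\mathcal C_\nu:=\{(i',z'):\ i<i'\le i+T_\nu,\ \ \|v_{i',z'}-v_\nu\|\le5\theta\|v_\nu\|\}.$$
On $\{Z_i=z\}$ and for $1\le j\le T_\nu$,
$$v_{i+j,Z_{i+j}}-v_\nu=\tau_{S_{i+j}}(M_{i+j}-M_i)+(\tau_{S_{i+j}-S_i}v_\nu-v_\nu).$$
By (21) and (23), the squared norm of this difference has conditional mean at most $12\theta^2\|v_\nu\|^2$. So $(i+j,Z_{i+j})\in\mathcal C_\nu$ with conditional probability at least $1/2$.

Restart the memory from $z$ at time $i$, and apply Lemma 9 to
$$\zeta_j:=\hat v_{i+j,Z_{i+j}}(\omega_\nu)/\hat v_\nu(\omega_\nu).$$
The associated martingale is $N_j=\widehat M_{i+j}(\omega_\nu)/\widehat M_i(\omega_\nu)$, and (22) is the required variance bound. Take for $\Lambda_j$ the values of $\zeta_j$ at the nodes of $\mathcal C_\nu$ with time $i+j$. This yields
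$$\#\mathcal C_\nu\ge c\,\omega_\nu T_\nu^{3/2}/\eta\ge c\,T_\nu\sqrt n.\tag{24}$$

We now use a Vitali covering argument. Go through the slow nodes in order of decreasing $T_\nu$. Select $\nu$ whenever $\mathcal C_\nu$ is disjoint from the sets of the nodes already selected. Every slow node $\nu'=(i',z')$ can then be assigned to a selected node $\nu=(i,z)$ with $T_\nu\ge T_{\nu'}$ and $\mathcal C_\nu\cap\mathcal C_{\nu'}\ne\emptyset$.

For such a pair, $|i-i'|<T_\nu$ and $\|v_\nu-v_{\nu'}\|\le5\theta(\|v_\nu\|+\|v_{\nu'}\|)$. Consequently
$$\|v_\nu-v_{\nu'}\|\le\frac{10\theta}{1-5\theta}\|v_{\nu'}\|\le\frac{\|v_{\nu'}\|}{30},$$
and (20) gives $w_{\nu'}\le2\langle v_\nu,f_{\nu'}\rangle$. By (17), the nodes assigned to $\nu$ contribute at most $CT_\nu/\sqrt n$ to the sum in (19). By (24) and disjointness,
$$\sum_{\nu'\text{ slow}}\mu_{\nu'}w_{\nu'}\le\frac Cn\sum_{\nu\text{ selected}}\#\mathcal C_\nu\le CK.\tag{25}$$

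*Step 6. Fast nodes.* Let $\nu=(i,z)$ be fast, and write $\omega=\omega_\nu$. Then $T(\omega)=1$. For a node $\nu'=(i+1,z')$, let $B_{\nu\nu'}$ be the set of $x$ such that $|x|\le D$, $q_1(x)\le D$,
$$\|\tau_{-x}v_{\nu'}-v_\nu\|\le3\theta\|v_\nu\|,\qquad\text{and}\qquad\Big|\frac{\hat v_{\nu'}(\omega)}{\hat v_\nu(\omega)}-e^{\mathrm i\omega x}\Big|\le3\eta.$$
Given $Z_i=z$, the increment $\xi_{i+1}$ belongs to $B_{\nu\nu'}$, for $\nu'=(i+1,Z_{i+1})$, with probability at least $1-1/20-2/9>1/2$. This follows from (2), (21) and (22). Writing $|\cdot|$ for Lebesgue measure, we deduce
$$1\le2D\sum_{\nu'}|B_{\nu\nu'}|.\tag{26}$$

Partition $\mathbb R$ into intervals of length $\theta/\omega<1$. Let $\mathcal J$ be one which meets $B_{\nu\nu'}$, at a point $x$. Any two points of $\mathcal J\cap B_{\nu\nu'}$ have phases $e^{\mathrm i\omega\,\cdot}$ within $6\eta$ of each other, and so are within distance $10\eta/\omega$. Thus
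$$|\mathcal J\cap B_{\nu\nu'}|\le(10\eta/\theta)\,|\mathcal J|.$$
On the other hand, (23) shows that every $y\in\mathcal J$ satisfies
$$\|\tau_{-y}v_{\nu'}-v_\nu\|\le\|\tau_{-x}v_{\nu'}-v_\nu\|+\|\tau_{x-y}v_\nu-v_\nu\|\le6\theta\|v_\nu\|.$$
By (20), $w_\nu\le2\langle\tau_{-y}v_{\nu'},f_\nu\rangle$ for all $y\in\mathcal J$. Summing over these intervals,
$$w_\nu|B_{\nu\nu'}|\le C\eta\int_{-D-1}^{D+1}\langle\tau_{-y}v_{\nu'},f_\nu\rangle\,dy.$$

Fix $\nu'$, multiply by $\mu_\nu$, and sum over the fast nodes $\nu$ at the preceding time. By (17), the result is at most $C\eta/\sqrt n\le C/n$. There are at most $nK$ nodes $\nu'$, so (26) gives
$$\sum_{\nu\text{ fast}}\mu_\nu w_\nu\le CK.$$
Together with (19) and (25), this proves $\alpha\le CK/n$ and closes the induction. ∎

### 6.2 Proof of Lemma 5

For each $j$, the errors $\epsilon_{j,i}:=r_j(\xi_i)-\bar r_j-\xi_i$, $1\le i\le n$, are i.i.d. and centered. Since $|r_j(x)-x|\le\min(\delta_j/2,|x|)$, their $L^p$ norms are at most $C_p\min(1,\delta_j)$. Put
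$$\Sigma_j:=\max_{i\le n}|\epsilon_{j,1}+\dots+\epsilon_{j,i}|,\qquad W_0:=1+\frac{\max_{i\le n}|S_i|}{\sqrt n}+\sum_{j=0}^J\frac{2^{-j/2}\,\Sigma_j}{\sqrt n\min(1,\delta_j)}.$$

The counter uses each level during a single interval of time, and entering level $j$ moves $\hat s$ by at most $\delta_j/2$. So any value of $\hat s$ at time $i$ and level $l$, including an intermediate value in Algorithm 1, satisfies
$$|\hat s-S_i|\le\sum_{j\le l}\Big(\frac{\delta_j}2+2\Sigma_j\Big)\le\delta_l+2^{l/2+1}\sqrt n\min(1,\delta_l)\,W_0.\tag{27}$$

Note that $\delta_l\le2^l\sqrt n/4$. If level $l$ is ever left, then $|\hat s|>2^l\sqrt n$ at that moment. By (27), $\frac34\,2^l\le3\cdot2^{l/2}W_0$, that is, $2^l\le16W_0^2$.

If there is no overflow, the final level $l$ therefore satisfies $2^l\le32W_0^2$. Since $\delta_0\sqrt n\le16\beta$, (27) gives
$$|\widehat S-S_n|\le3\cdot2^{5l/2}\delta_0\sqrt n\,W_0\le C\beta W_0^6.$$
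If there is an overflow, then $K\le64\cdot2^J\le CW_0^2$, and
$$|\widehat S-S_n|=|S_n|\le nW_0=\beta KW_0\le C\beta W_0^3.$$
So $W:=CW_0^6$ satisfies the first claim.

For the second claim, let $k=\lfloor n/2\rfloor$. Then $W_0\le W'+W''$, where $W'$ and $W''$ are defined like $W_0$, from $\xi_1,\dots,\xi_k$ and from $\xi_{k+1},\dots,\xi_n$ respectively. All their moments are bounded, by the inequalities of Doob, Marcinkiewicz–Zygmund and Minkowski. Given either half of the sample, $S_n$ has a density bounded by $C/\sqrt n$, by (3). Hence
$$E[W^p\rho(S_n)]\le C_p\,E\big[\big((W')^{6p}+(W'')^{6p}\big)\rho(S_n)\big]\le\frac{C_p}{\sqrt n}\int\rho.\qquad∎$$

## References

[1] A. C. Barato and U. Seifert. Coherence of biochemical oscillations is bounded by driving force and network topology. *Phys. Rev. E* 95 (2017), 062409.

[2] T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225.

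[3] J. H. Blanchet, K. Leder and P. W. Glynn. Efficient simulation of light-tailed sums: an old-folk song sung to a faster new tune. In *Monte Carlo and Quasi-Monte Carlo Methods 2008*, Springer (2009), 227–248.

[4] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff and J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.

[5] M. Braverman, S. Garg and D. P. Woodruff. The coin problem with applications to data streams. *Proc. FOCS* (2020).

[6] M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. *Proc. FOCS* (2021).

[7] M. Broniatowski and V. Caron. Towards zero variance estimators for rare event probabilities. arXiv:1104.1464.

[8] M. Broniatowski and V. Caron. Long runs under a conditional limit distribution. arXiv:1202.0731.

[9] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28 (2018), 1099–1135.

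[10] N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10 (1946), 167–184.

[11] P. Dupuis and H. Wang. Importance sampling, large deviations, and differential games. *Stoch. Stoch. Rep.* 76 (2004), 481–508.

[12] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[13] J. S. Sadowsky and J. A. Bucklew. On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inform. Theory* 36 (1990), 579–588.

[14] Z. Wu, Z. Wang and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540.
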